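# Leaving the Shared Subspace: A Cube-Root Law for Subspace Factor Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace factor analysis (SUFA) combines studies by requiring their specific loadings to lie in the column space of the shared loadings. We ask what its posterior does when this requirement is false. If enough factors are fitted, the posterior remains consistent for the covariance of every study, because the truth is a limit of SUFA models with diverging parameters. Under the default Gaussian prior, however, the contraction rate in large samples is exactly $(\lambda/n)^{1/3}$, where $\lambda$ is the strength of the loadings outside the subspace. For pervasive loadings on $d$ variables this is $(d/n)^{1/3}$ in place of $(d/n)^{1/2}$. In high dimensions the leading error is deterministic and solves a cubic matrix equation. In the simplest case, each study acquires a multiple of the cube root of every other study's specific covariance. We also show that spare study-specific factors can force information switching. A conjugate hyperprior restores the square-root rate for each study's covariance, up to a logarithm.

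## 1 Introduction

When the same variables are measured in several studies, one would like to learn their common covariance without discarding what is particular to each study. Multi-study factor analysis does this with one shared loading matrix and a further loading matrix for each study (De Vito et al., 2019, 2021). Shared variation can then be moved into all of the specific terms at once, a problem called information switching. To control it, Chandra, Dunson and Xu (2025) introduced SUFA, in which the specific loadings are linear combinations of the shared ones.

This assumption is easily violated, for instance by a platform effect present in only one study. Chandra et al. examine two violations by simulation. Under *slight misspecification*, noise is added to the specific loadings. Under *complete misspecification*, the specific loadings are orthogonal to the shared loadings and to each other. They find that the shared covariance is estimated well, and conclude that in the second design the specific loadings are out of the model's reach (their Sections 5 and S.4.3). Their contraction theory covers neither design.

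This article determines the large-sample behavior of the posterior under such violations. The starting point is that the number of shared factors is overspecified in practice. A spare column of the shared loading matrix can be very short, and a study can multiply it by a very large coefficient. The subspace assumption can therefore be evaded to any accuracy, and only the prior on the coefficients resists. Placing variance $t$ in the spare column costs order $nt^2$ in log-likelihood. Amplifying it to variance $\lambda$ costs order $\lambda/t$ under a Gaussian prior. The two costs balance at $t\asymp(\lambda/n)^{1/3}$.

We prove that the posterior attains this balance and cannot improve on it. We then identify the first-order bias and the log marginal likelihood, with their constants. The results allow growing dimension, unknown heteroscedastic noise, overspecified latent dimensions and the Dirichlet–Laplace prior used in SUFA.

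Section 2 sets up the model, and Section 3 states the main results. Section 4 draws practical consequences, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 SUFA with Loadings Outside the Shared Subspace

Study $s=1,\dots,S$ provides $n_s$ independent centered Gaussian vectors in $\mathbb R^d$. The studies are independent, and $n=\sum_s n_s$. SUFA models their covariances as

$$\Sigma_s=\Sigma+\Gamma_s,\qquad \Sigma=\Lambda\Lambda^\top+\Delta,\qquad \Gamma_s=\Lambda A_sA_s^\top\Lambda^\top,\tag{1}$$

where $\Lambda$ is $d\times q$, $A_s$ is $q\times q_s$, and $\Delta$ is positive and diagonal. Write $A=[A_1\ \cdots\ A_S]$ and $\theta=(\Lambda,\Delta,A)$.

We suppose that the true covariances are

$$\Sigma_{0s}=\Sigma_0+\Phi_s\Phi_s^\top,\qquad \Sigma_0=\Lambda_0\Lambda_0^\top+\Delta_0,\tag{2}$$

where $\Lambda_0$ is $d\times q_0$ and $\Phi_s$ is $d\times r_s$. We express all matrices in units for which $\Delta_0=I$. This is only a notational convention, and $\Delta$ remains unknown in the fit. Decompose

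$$\Phi_s=\Lambda_0A_{0s}+E_s,\qquad \Lambda_0^\top E_s=0.\tag{3}$$

The subspace assumption says that every $E_s$ vanishes.

Let $\mathcal W$ be the span of the columns of $E_1,\dots,E_S$, and let $w=\dim\mathcal W$. Let $P$ and $Q_s$ be the orthogonal projections onto $\mathcal W$ and onto the column space of $E_s$. Set

$$P_s=P-Q_s,\qquad B=\sum_sE_sE_s^\top.$$

Thus $P_s$ projects onto the directions in $\mathcal W$ along which study $s$ has only noise.

**Related works:** Mauri, Anceschi and Dunson (2025) note that the subspace assumption may be too restrictive, and prove guarantees for a spectral procedure that avoids it. Bortolato and Canale (2024) study information switching in another multi-study model. We know of no theory for the SUFA posterior when some $E_s\ne0$. The usual description of a misspecified posterior centers it at a Kullback–Leibler minimizer in the model (Kleijn and van der Vaart, 2006). Here the infimum of the divergence is zero and is not attained. Low-rank tensor models have a similar failure of closedness (de Silva and Lim, 2008).

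The closest ideas come from Bayesian nonparametrics. Van der Vaart and van Zanten (2008) obtain upper rates by balancing approximation error against Gaussian prior cost. Castillo (2008) obtains lower rates by comparing prior masses, and raises the further problem of locating the posterior between the two bounds. Theorem 1 follows their strategy, using a new inequality for the model (1). Theorem 2 locates the posterior in this nonconjugate model. In other settings, light-tailed priors are known to destroy coverage (Knapik, van der Vaart and van Zanten, 2011), and heavy tails to repair rates (Agapiou and Castillo, 2024).

### 2.1 The Truth as a Limit of SUFA Models

Suppose $q\ge q_0+w$ and $q_s\ge r_s$. Let the columns of $W$ be an orthonormal basis of $\mathcal W$, and let $T=PTP$ be positive definite on $\mathcal W$. Inverses of such matrices are always taken on $\mathcal W$. Choose

$$\Lambda=[\Lambda_0\ \ T^{1/2}W\ \ 0],\qquad \Delta=I.\tag{4}$$

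Any matrix $\Lambda_0G+F$ with $PF=F$ can be written as $\Lambda A_s$, by stacking $G$, $W^\top T^{-1/2}F$ and zeros. This choice has

$$\|A_s\|_F^2=\|G\|_F^2+\operatorname{tr}(T^{-1}FF^\top).\tag{5}$$

Applying it to $\Phi_s$, padded with zero columns, gives $\Sigma_s=\Sigma_{0s}+T$. As $T\to0$, these covariances converge to the truth while $A$ diverges.

### 2.2 Prior Specification

We take $A$ independent of $(\Lambda,\Delta)$, with density proportional to $e^{-\psi(A)}$. The main case is

$$\psi(A)=\frac1{2b}\sum_{i,j}|A_{ij}|^\gamma,\qquad b>0,\quad 0<\gamma\le2.\tag{6}$$

The SUFA default is the *Gaussian prior*, $\gamma=2$. We also consider the *scale mixture*, in which the entries are independent $N(0,b)$ given $b$, and $b$ is inverse-gamma with shape $\nu_1$ and scale $\nu_2$. With $k=q\sum_sq_s$, it has

$$\psi(A)=(\nu_1+k/2)\log\{1+\|A\|_F^2/(2\nu_2)\}.$$

## 3 Posterior Contraction Rates and Bias

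The integers $S,q,q_s,q_0,r_s,w$ and the hyperparameters of $\psi$ are fixed. The dimension $d$ and the true matrices may depend on $n$. Positive constants $c,C$ do not depend on $n$ and may change between occurrences. We write $\|\cdot\|_2$ for the spectral norm and $E^+$ for the Moore–Penrose inverse.

Errors are measured by

$$\|X\|_{(s)}=\|\Sigma_{0s}^{-1/2}X\Sigma_{0s}^{-1/2}\|_F,\qquad \rho(\theta)^2=\sum_s\frac{n_s}{n}\|\Sigma_s-\Sigma_{0s}\|_{(s)}^2.\tag{7}$$

The norm $\|\cdot\|_{(0)}$ is defined in the same way from $\Sigma_0$, so that $\|X\|_{(s)}\le\|X\|_{(0)}\le\|X\|_F$. For small $\rho$, the Kullback–Leibler divergence of the full sample is asymptotic to $n\rho^2/4$.

A statement holds *a posteriori* if its posterior probability tends to one in probability under (2). The $o(\cdot)$ terms in such statements are bounded by deterministic sequences.

**Data-generating mechanism:** We assume the following throughout.

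- **(C1)** $\min_sn_s\ge cn$ and $d\log n=o(n)$.
- **(C2)** In the original units, the diagonal entries of $\Delta_0$ lie in $[c,C]$. Also $\|\Lambda_0\|_F^2\le Cd$ and $\|A_{0s}\|_F\le C$.
- **(C3)** $w\ge1$ and $\sum_sP_s\succeq cP$. For some $0<\lambda=\lambda_n\le Cd$, the nonzero eigenvalues of $B$ and of each $E_sE_s^\top$ lie in $[c\lambda,C\lambda]$.
- **(C4)** The largest diagonal entry $h_n$ of the orthogonal projection onto $\mathcal V=\operatorname{col}(\Lambda_0)\oplus\mathcal W$ satisfies $h_n\le1/(6q)$.

Condition (C3) says that no direction of $\mathcal W$ is common to all studies, although some studies may share one. Condition (C4) keeps the factors from resembling individual variables, which separates them from the noise. Neither condition requires $d$ to grow.

**The fitted model:** We also assume the following throughout.

- **(D1)** $q\ge q_0+w$, and $q_s\ge r_s$ for every $s$.
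- **(D2)** The prior density of $\Lambda$ and the diagonal of $\log\Delta$ is at least $n^{-Cd}\exp\{-C\|\Lambda\|_F^2-C\|\log\Delta\|_F^2\}$.

The rule $\sum_sq_s\le q$ of Chandra et al. is allowed but not required. By (C2), the change of units preserves (D2).

Condition (D2) holds for their log-normal prior on $\Delta$ together with the Dirichlet–Laplace prior (Bhattacharya et al., 2015), for any parameter $a\in[1/(dq),1]$. Indeed, the loadings are then independent Laplace variables with $\mathrm{Gamma}(a,1/2)$ scales. Restricting a scale to $[1,2]$ bounds the marginal density below by $ca\,e^{-|x|}$.

**Contraction results:** Put

$$\epsilon_n=\Big(\frac{d\log n}{n}\Big)^{1/2},\qquad \tau_{n,\gamma}=\Big(\frac{\lambda^\gamma}{n^2}\Big)^{1/(4+\gamma)},\qquad \tau_n=\tau_{n,2}=\Big(\frac\lambda n\Big)^{1/3}.$$

**Theorem 1 (Exact rate).**

*(a) Under (6), $\rho\le C\max(\tau_{n,\gamma},\epsilon_n)$ a posteriori. If $\tau_{n,\gamma}\ge\epsilon_n$, then a posteriori*

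$$\rho\asymp\tau_{n,\gamma},\qquad \|A\|_F^2\asymp\lambda/\tau_{n,\gamma}.$$

*(b) Under the scale mixture, $\rho\le C\epsilon_n$ a posteriori.*

For a fixed truth, the exact rate is $n^{-1/3}$ under the Gaussian prior and $n^{-2/5}$ under a Laplace prior. Part (b) gives the parametric rate for order $d$ unknowns, up to $\sqrt{\log n}$. The loss therefore comes from the tails of the prior on $A$.

We now specialize to the Gaussian prior and locate the posterior more precisely. For $T=PTP$ positive definite on $\mathcal W$, define

$$|T|^2=\sum_s\frac{n_s}{n}\|P_sTP_s\|_F^2,\qquad f(T)=\frac n4|T|^2+\frac1{2b}\operatorname{tr}(T^{-1}B).\tag{8}$$

**Lemma 1.** *The function $f$ has a unique minimizer $T_n$. It is the unique solution, positive definite on $\mathcal W$, of*

$$T\Big(\sum_sn_sP_sTP_s\Big)T=\frac1b\sum_sE_sE_s^\top.\tag{9}$$

*Its eigenvalues on $\mathcal W$ are of order $\tau_n$, and*

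$$\kappa_n:=f(T_n)=\tfrac34n|T_n|^2\asymp(n\lambda^2)^{1/3}.$$

*If $f(T)\le2\kappa_n$, then $f(T)-\kappa_n\ge cn\|T-T_n\|_F^2$.*

The remaining results use one more condition.

- **(C5)** $h_n\to0$ and $(d\log n)^3=o(n\lambda^2)$.

The second part is equivalent to $\epsilon_n=o(\tau_n)$. For pervasive loadings, $\lambda\asymp d$, it reads $d\log^3n=o(n)$.

Let $\alpha_n=\max_s\|A_{0s}\|_F/\sqrt\lambda$. Under complete misspecification with equal noise variances, $\alpha_n=0$. Adding noise of fixed variance to each loading gives $\lambda\asymp d$, so $\alpha_n\to0$ under slight misspecification as $d$ grows.

Let $m_n$ be the SUFA marginal likelihood, and let $p_{0n}$ be the true density evaluated at the data.

**Theorem 2 (Cube-root law).** *Take the Gaussian prior and assume (C5). Suppose that either $\alpha_n\to0$, or $q_s\ge q_0+r_s$ for every $s$. Then a posteriori*

$$\max_s\|\Sigma_s-\Sigma_{0s}-P_sT_nP_s\|_{(s)}=o(\tau_n),\tag{10}$$

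$$\rho^2=(1+o(1))\,|T_n|^2=(1+o(1))\,\frac{\|A\|_F^2}{bn}.\tag{11}$$

*Moreover,*

$$\log(p_{0n}/m_n)=(1+o_P(1))\,\kappa_n.\tag{12}$$

The posterior thus concentrates in a region that is small compared with its distance from the truth. To first order, the bias does not depend on the data, on the prior for $\Lambda$, or on how many surplus factors are fitted.

The division of $\Sigma_s$ into shared and specific parts does depend on the fitted ranks. Write $a_s=\Sigma_0^{-1/2}\Lambda_0A_{0s}$.

**Theorem 3 (Shared and specific structures).** *Take the Gaussian prior and assume (C5). Suppose that $\lambda\ge c$ and that every $E_s$ has full column rank.*

*(a) If $q_s=r_s$ for at least one study, then a posteriori*

$$\|\Sigma-\Sigma_0\|_{(0)}\asymp\tau_n,\qquad \max_s\|\Gamma_s-\Phi_s\Phi_s^\top\|_{(s)}\le C\tau_n.$$

*If also $\alpha_n\to0$, then $\|\Sigma-\Sigma_0-T_n\|_{(0)}=o(\tau_n)$. If $\lambda\to\infty$, then the bound for $\Gamma_s$ improves to $o(\tau_n)$.*

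*(b) Suppose instead that $q_s\ge q_0+r_s$ for every $s$, and that*

$$\inf_{Z\in\mathbb R^{d\times d}}\ \max_s\|(a_sE_s^+T_n-Z)P_s\|_F\ge c\tau_n.\tag{13}$$

*Then, for every fixed $M$, $\|\Sigma-\Sigma_0\|_{(0)}>M\tau_n$ a posteriori.*

By part (a), SUFA does recover specific covariances that lie outside the shared subspace. When they are strong, the leading error falls entirely on the shared covariance.

In part (b), every $\Sigma_s$ is still accurate to order $\tau_n$. The larger error in $\Sigma$ must therefore be offset in all the $\Gamma_s$. This is information switching, and it occurs even if $\sum_sq_s\le q$.

Condition (13) holds in simple examples. Take three studies of equal size, with $q_0=r_s=1$, $\|\Lambda_0\|_2\ge1$, $A_{01}=1$ and $A_{02}=A_{03}=0$. Let $E_1,E_2,E_3$ be unit vectors with a fixed common inner product in $(0,1)$, and take $\lambda=1$. In this basis, $T_n/\tau_n$ does not depend on $n$. Since $P_2+P_3\succeq cP$, condition (13) holds unless $E_1$ is an eigenvector of $T_n$. In that case, symmetry and uniqueness would make $T_n$ a multiple of $P$. Then (9) would make $B$ a multiple of $P$, which it is not.

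## 4 Consequences for Practice

For orthogonal specific loadings, the cubic equation has an explicit solution.

**Corollary 1.** *Under the conditions of Theorem 2, suppose that $E_s^\top E_t=0$ for $s\ne t$. Then a posteriori, for every $s$,*

$$\Big\|\Sigma_s-\Sigma_{0s}-\sum_{t\ne s}\Big\{\frac{E_tE_t^\top}{b(n-n_t)}\Big\}^{1/3}\Big\|_{(s)}=o(\tau_n).$$

Suppose that each study has $m$ observations and one such direction, of squared length $\lambda$. The squared error for each study is then asymptotic to

$$(S-1)^{1/3}\{\lambda/(bm)\}^{2/3}.$$

In this loss, adding a study makes the estimate for every existing study worse.

The bias also affects credible intervals and WBIC (Watanabe, 2013), which Chandra et al. use to compare models. WBIC is the mean of the negative log-likelihood under the posterior at inverse temperature $1/\log n$. It is intended to approximate $-\log m_n$.

**Corollary 2.** *Assume the conditions of Theorem 2.*

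*(a) For a deterministic unit vector $v$ in the range of $P_s$, the equal-tailed credible interval for $v^\top\Sigma_sv$ at any fixed level has coverage tending to zero.*

*(b) If $d^3\log^4n=o(n\lambda^2)$, then*

$$\mathrm{WBIC}+\log p_{0n}=(1+o_P(1))\,\tfrac13(\log n)^{2/3}\kappa_n.$$

Comparison with (12) shows that WBIC overstates the penalty by a slowly diverging factor.

Both a diagnostic and a remedy are inexpensive. In the regime of Theorem 2, equation (11) shows that the observable quantity $\|A\|_F^2/(bn)$ estimates the squared error of a posterior draw. The scale mixture of Theorem 1(b) needs only one extra Gibbs step: draw $b$ from the inverse-gamma law with shape $\nu_1+k/2$ and scale $\nu_2+\|A\|_F^2/2$.

## 5 Discussion

With enough shared factors, the subspace assumption of SUFA acts as a penalty whose strength is set by the prior on $A$. Under the default prior, the penalty produces a cube-root bias that can be computed from (9).

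Our results are asymptotic and keep the number of studies and factors fixed. They do not cover $n\asymp d$, where the main simulations of Chandra et al. take place. Theorem 3(b) leaves open whether the shared covariance converges at a slower rate or fails to converge. The guarantee for the scale mixture concerns the covariances $\Sigma_s$, and we make no claim about its coverage.

## Appendix

### A.1 Proofs of Main Results

We drop the subscript $n$ from $\epsilon,\tau,\kappa,h,\alpha$ and take $n$ large. Matrix remainders are measured in Frobenius norm unless stated otherwise. Let $\Pi$ be the prior. Let $L(\theta)$ be the true log-likelihood minus the log-likelihood at $\theta$, so that $m_n/p_{0n}=\int e^{-L}\,d\Pi$. Put

$$H_s=\Sigma_{0s}^{-1/2}(\Sigma_s-\Sigma_{0s})\Sigma_{0s}^{-1/2}.$$

By (C3), every positive semidefinite $T=PTP$ satisfies

$$\operatorname{tr}T\le C\sum_s\operatorname{tr}(P_sTP_s)\le C|T|.\tag{A.1}$$

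The next three lemmas are proved in Section A.2. The first two control the likelihood and the normalizing constant.

**Lemma 2.** *There are events $\Omega_n$, of probability tending to one, on which*

$$L\ge cn\min(\rho^2,1)-Cn\epsilon^2\quad\text{for all }\theta,$$

$$|L-n\rho^2/4|\le Cn(\rho^3+\epsilon\rho)\quad\text{whenever }\rho\le c.$$

**Lemma 3.** *Let $\theta^*=(\Lambda^*,I,A^*)$ satisfy $\|\Lambda^*\|_F^2\le Cd$, $\|A^*\|_F\le n$ and $\rho_*=\rho(\theta^*)\to0$. On $\Omega_n$, for $0<\beta\le1$,*

$$-\log\int e^{-\beta L}d\Pi\le\frac{\beta n\rho_*^2}{4}+\psi(A^*)+C\beta n(\rho_*^3+\epsilon\rho_*)+Cd\log n.$$

The third shows that every parameter near the truth pays the two costs in (8), however it uses its surplus columns and noise variances.

**Lemma 4.** *Suppose that $\zeta=\rho(\theta)(1+1/\lambda)$ is below a sufficiently small constant. There is a matrix $N=NP$, depending on $\theta$, with the following properties. Here $T_\theta=N^\top\Lambda\Lambda^\top N$ and $F_s=N^\top\Gamma_sN$.*

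*(a) The columns of $N-P$ are orthogonal to $\mathcal V$. Also $N-P=O(\sqrt h)$ and $(\Delta-I)N=O(\sqrt h\,\rho)$.*

*(b) $P_sH_sP_s=P_s(T_\theta+F_s)P_s+O(\sqrt h\,\rho)$. Hence $|T_\theta|\le(1+C\sqrt h)\rho$ and $\operatorname{tr}T_\theta\le C\rho$.*

*(c) $T_\theta$ is positive definite on $\mathcal W$, and*

$$\|A\|_F^2\ge(1-C\zeta)\operatorname{tr}(T_\theta^{-1}B)\ge c\lambda/\operatorname{tr}T_\theta.$$

All posterior calculations below are made on $\Omega_n$.

**Proof of Lemma 1.** Since $\lambda=n\tau^3$, we have $f(\tau P)\le Cn\tau^2$. On the set $\{f\le2f(\tau P)\}$, (A.1) and (C3) give $\operatorname{tr}T\le C\tau$ and $\operatorname{tr}T^{-1}\le C/\tau$. This set is therefore compact, and $c\tau P\preceq T\preceq C\tau P$ on it.

The second derivative of $f$ in a nonzero symmetric direction $X=PXP$ is at least

$$b^{-1}\operatorname{tr}(T^{-1}XT^{-1}XT^{-1}B).$$

This is always positive. On the set above it is at least $c\lambda\tau^{-3}\|X\|_F^2=cn\|X\|_F^2$. Existence, uniqueness and quadratic growth follow.

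The stationarity condition is $\sum_sn_sP_sTP_s=b^{-1}T^{-1}BT^{-1}$, which is (9). Taking its inner product with $T_n$ gives

$$\operatorname{tr}(T_n^{-1}B)=bn|T_n|^2.\tag{A.2}$$

Thus $\kappa=\frac34n|T_n|^2\asymp n\tau^2$. ∎

**Proof of Theorem 1.** Let $t=\max(\tau_{n,\gamma},\epsilon)$ in case (a), and $t=\epsilon$ in case (b). Then $t\to0$ and $nt^2\to\infty$.

Section 2.1 with $T=tP$ gives a parameter $\theta^*$ with $\rho_*\le Ct$ and $\|A^*\|_F^2\le C(1+\lambda/t)$. In case (a), $\psi(A^*)\le Cnt^2$, because

$$(\lambda/\tau_{n,\gamma})^{\gamma/2}=n\tau_{n,\gamma}^2.\tag{A.3}$$

In case (b), $\psi(A^*)\le C\log n\le Cnt^2$. In both cases Lemma 3 gives $\int e^{-L}d\Pi\ge e^{-Cnt^2}$.

By Lemma 2, the set $\{\rho>Mt\}$ contributes at most $\exp\{-(cM^2-C)nt^2\}$ to this integral. Taking $M$ large proves both upper bounds.

Now suppose that $t=\tau_{n,\gamma}$ in case (a). We have $e^{-L}\le e^{Cnt^2}$ everywhere, and $\Pi(\psi>y)\le Ce^{-y/2}$ by Markov's inequality. Hence $\psi(A)\le Cnt^2$ a posteriori. Since $\psi(A)\asymp\|A\|_F^\gamma$, (A.3) gives $\|A\|_F^2\le C\lambda/t$.

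Equation (A.3) also gives $t/\lambda\to0$. Lemma 4 therefore applies, and

$$c\lambda/\rho\le\|A\|_F^2\le C\lambda/t.$$

Together with $\rho\le Ct$, this proves the remaining claims. ∎

**Proof of Theorem 2.** Condition (C5) gives $\epsilon=o(\tau)$ and $\tau/\lambda=1/(n\tau^2)\to0$.

*Step 1: a nearly optimal parameter.* Define $\Xi_s=(P-Q_s/2)\,T_n(E_s^+)^\top$. Since $E_sE_s^+=Q_s$,

$$E_s\Xi_s^\top+\Xi_sE_s^\top=T_n-P_sT_nP_s,\qquad \Xi_s=O(\tau/\sqrt\lambda).\tag{A.4}$$

Use (4) with $T=T_n$, and give study $s$ the specific loadings $\Phi_s-\Xi_s$. The resulting covariance satisfies

$$\Sigma_s^*-\Sigma_{0s}-P_sT_nP_s=\Xi_s\Xi_s^\top-\Lambda_0A_{0s}\Xi_s^\top-\Xi_sA_{0s}^\top\Lambda_0^\top.\tag{A.5}$$

Because $\|\Sigma_{0s}^{-1/2}\Lambda_0\|_2\le1$, the right side has $\|\cdot\|_{(s)}$ norm $O(\tau^2/\lambda+\alpha\tau)$. This is $o(\tau)$ if $\alpha\to0$.

If instead $q_s\ge q_0+r_s$ for every $s$, replace $\Lambda_0$ by $\Lambda_0/\sqrt2$ in (4), and use the specific loadings

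$$\big[\Phi_s-\Xi_s\quad \Lambda_0/\sqrt2+\sqrt2\,\Xi_sA_{0s}^\top\big].$$

The new block restores the missing half of $\Lambda_0\Lambda_0^\top$ and cancels the last two terms of (A.5). The remainder is $O(\tau^2/\lambda)=o(\tau)$.

The matrix $\Sigma_{0s}$ acts as the identity on the range of $P_s$. In both cases, therefore, $\rho_*=|T_n|+o(\tau)$. Also $T_n^{-1/2}\Xi_s=o(1)$, so (5) gives $\|A^*\|_F^2=(1+o(1))\operatorname{tr}(T_n^{-1}B)$. Lemma 3 yields

$$\int e^{-L}d\Pi\ge e^{-\kappa-o(\kappa)}.\tag{A.6}$$

*Step 2: the matching upper bound.* Put $\mathcal E(\theta)=n\rho^2/4+\psi(A)$. By Lemma 2, we can fix $M$ so that $\{\rho>M\tau\}$ contributes at most $e^{-2\kappa}$ to the integral. Uniformly on $\{\rho\le M\tau\}$, Lemmas 2 and 4 give

$$L=n\rho^2/4+o(\kappa),\qquad \mathcal E\ge(1-o(1))f(T_\theta)\ge(1-o(1))\kappa.\tag{A.7}$$

Let $v=1-1/\kappa$. The prior mean of $e^{v\psi}$ is $\kappa^{k/2}=e^{o(\kappa)}$, and $e^{-n\rho^2/4}\le e^{-v\mathcal E+v\psi}$. Hence, uniformly in $0\le y\le2$,

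$$\int_{\{\rho\le M\tau,\ \mathcal E\ge y\kappa\}}e^{-L}d\Pi\le e^{-y\kappa+o(\kappa)}.$$

With (A.6) and (A.7), this proves (12). It also shows that $\rho\le M\tau$ and $\mathcal E\le(1+o(1))\kappa$ a posteriori.

*Step 3: location of the posterior.* For such $\theta$, (A.7) and the quadratic growth in Lemma 1 imply

$$T_\theta=T_n+o(\tau).\tag{A.8}$$

Lemma 4 and (A.2) then give

$$n\rho^2/4\ge(1-o(1))\kappa/3,\qquad \psi(A)\ge(1-o(1))\,2\kappa/3.$$

The two left sides sum to at most $(1+o(1))\kappa$. Both inequalities are therefore asymptotic equalities, which proves (11).

Since $F_s\succeq0$, Lemma 4(b) and (A.8) give

$$\operatorname{tr}(H_sP_sT_nP_s)\ge\|P_sT_nP_s\|_F^2-o(\tau^2).$$

Expanding the squares, we obtain

$$\sum_s\frac{n_s}{n}\|H_s-P_sT_nP_s\|_F^2\le\rho^2-|T_n|^2+o(\tau^2)=o(\tau^2).$$

This is (10). ∎

**Proof of Theorem 3.** By Theorem 1 and Lemma 4, we may restrict to parameters with $\rho\le C\tau$ and $\operatorname{tr}T_\theta\asymp\tau$. Define

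$$X=\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}-I-T_n,\qquad x=\|X\|_F,\qquad e=\max_s\|H_s-P_sT_nP_s\|_F.$$

Then $x=\|\Sigma-\Sigma_0-T_n\|_{(0)}$ and $e=O(\tau)$. Write $\Psi_s=\Sigma_0^{-1/2}\Phi_s=E_s+a_s$, and note that $Pa_s=0$ and $\|a_s\|_F\le\|A_{0s}\|_F$.

*Preliminary bounds.* Since $\Lambda_0^\top N=0$, Lemma 4(a) gives

$$(X+T_n)N=\Sigma_0^{-1/2}\Lambda\Lambda^\top N+o(\tau).\tag{A.9}$$

Multiplying by $N^\top$ gives $N^\top(X+T_n)N=T_\theta+o(\tau)$. It follows that

$$\|\Sigma-\Sigma_0\|_{(0)}\ge c\tau,\qquad PXP=T_\theta-T_n+o(\tau+x).\tag{A.10}$$

Next, $\Sigma\preceq\Sigma_s\preceq2\Sigma_{0s}$ and $(I-Q_s)\Psi_s=a_s$. Hence $\|\Sigma^{1/2}\Sigma_0^{-1/2}(I-Q_s)\|_2\le C$. Summing these matrices over $s$ and using $\sum_s(I-Q_s)\succeq cI$ gives $\|\Sigma^{1/2}\Sigma_0^{-1/2}\|_2\le C$. Thus $X$ and $\Sigma_0^{-1/2}\Lambda$ are bounded in spectral norm. Since $\|\Lambda^\top N\|_F^2=\operatorname{tr}T_\theta\to0$, (A.9) and Lemma 4(a) give

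$$\|XP\|_F=o(1).\tag{A.11}$$

The positive semidefinite matrix $G_s=\Sigma_0^{-1/2}\Gamma_s\Sigma_0^{-1/2}$ satisfies

$$G_s=\Psi_s\Psi_s^\top-X-(T_n-P_sT_nP_s)+R_s^\top(H_s-P_sT_nP_s)R_s,\tag{A.12}$$

where $R_s=\Sigma_{0s}^{1/2}\Sigma_0^{-1/2}$. As $R_s^\top R_s=I+\Psi_s\Psi_s^\top$, the matrix $R_s$ is an isometry on $\ker\Psi_s^\top$, and $\|R_s\|_2\le C\sqrt\lambda$.

Set $V_s=I-P-(E_s^+)^\top a_s^\top$. It is bounded in spectral norm, and it differs from $I-P$ by a matrix with columns in $\mathcal W$. Using the full column rank of $E_s$, we have

$$\Psi_s^\top V_s=0,\qquad \Psi_s^\top P_s=0,\qquad P_sV_s=0,\qquad T_nV_s=O(\alpha\tau).$$

Consequently,

$$K^\top(G_s+X)K'=O(e+\alpha\tau)\qquad\text{for }K,K'\in\{P_s,V_s\}.\tag{A.13}$$

Finally, factoring $G_s$ through its square root gives

$$\|P_sG_sV_s\|_F^2\le\operatorname{tr}(P_sG_sP_s)\,\|V_s^\top G_sV_s\|_2.\tag{A.14}$$

*Part (a).* Say $q_1=r_1$. By (A.11) and (A.12), $Q_1G_1Q_1\succeq c\lambda Q_1$. Since $G_1$ has rank at most $r_1$,

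$$G_1=G_1Q_1(Q_1G_1Q_1)^+Q_1G_1.$$

Also, (A.12) gives $\|V_1^\top G_1Q_1\|_F\le C(\|XP\|_F+\tau\sqrt\lambda)$. Using (A.11), we conclude that

$$\|V_1^\top G_1V_1\|_F\le C(\|XP\|_F^2+\tau^2)=o(x+\tau).$$

Let

$$u=e+\alpha\tau+\|PXP\|_F+\|V_1^\top G_1V_1\|_F,\qquad z=\sqrt{u(u+x)}.$$

We bound the three blocks of $X$ by $Cz$.

- The block $PXP$ is $O(u)$ by definition.
- By (A.13) and (A.14), $P_sXV_s=O(z)$, and hence $P_sX(I-P)=O(z)$. Summing over $s$ and using (C3) gives $PX(I-P)=O(z)$.
- By (A.13), $V_1^\top XV_1=O(u)$. With the previous two bounds, this gives $(I-P)X(I-P)=O(z)$.

Thus $x^2\le Cu(u+x)$, so $x\le Cu$. Substituting (A.10) and absorbing the $o(x)$ terms,

$$x\le C\big(e+\alpha\tau+\|T_\theta-T_n\|_F\big)+o(\tau).$$

The right side is always $O(\tau)$. When $\alpha\to0$ it is $o(\tau)$, by (10) and (A.8). With (A.10), this proves the claims about $\Sigma$.

The $O(\tau)$ bound for $\Gamma_s=\Sigma_s-\Sigma$ follows by the triangle inequality. If $\lambda\to\infty$, then $\alpha\to0$, and (A.4) gives

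$$\|\Gamma_s-\Phi_s\Phi_s^\top\|_{(s)}\le2\|\Sigma_{0s}^{-1/2}E_s\|_2\|\Xi_s\|_F+o(\tau)=o(\tau).$$

Here we used $\|\Sigma_{0s}^{-1/2}E_s\|_2\le1+\|A_{0s}\|_2$, which follows from (3).

*Part (b).* Theorem 2 applies, so a posteriori $e=o(\tau)$ and (A.8) holds. Suppose that such a parameter has $\|\Sigma-\Sigma_0\|_{(0)}\le M\tau$. Then $x=O(\tau)$, and $PXP=o(\tau)$ by (A.10).

Equation (A.12) gives $P_sG_sP_s=o(\tau)$ and $V_s^\top G_sV_s=O(\tau)$. By (A.14), $V_s^\top G_sP_s=o(\tau)$. On the other hand, (A.12) also gives

$$V_s^\top G_sP_s=\{a_sE_s^+T_n-(I-P)X\}P_s+o(\tau).$$

Taking $Z=(I-P)X$ contradicts (13) for large $n$. ∎

**Proof of Corollary 1.** Let $T^{(t)}=\{E_tE_t^\top/(b(n-n_t))\}^{1/3}$ and $T=\sum_tT^{(t)}$. Orthogonality gives $P_sTP_s=\sum_{t\ne s}T^{(t)}$. The left side of (9) is then $\sum_t(n-n_t)(T^{(t)})^3=B/b$. Hence $T=T_n$, and (10) applies. ∎

**Proof of Corollary 2.** For (a), the true value of $v^\top\Sigma_sv$ is $1$. By (10) and Lemma 1, $v^\top\Sigma_sv\ge1+c\tau$ a posteriori. Every fixed posterior quantile therefore exceeds the truth with probability tending to one.

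For (b), let $\mathcal F(\beta)=-\log\int e^{-\beta L}d\Pi$, and take $\beta=y/\log n$ with $y>0$ fixed. Multiplying the first term of $f$ by $\beta$ changes its minimizer to $\beta^{-1/3}T_n$ and its minimum to $\kappa'=\beta^{1/3}\kappa$. With $\tau'=\beta^{-1/3}\tau$, our assumptions give

$$\tau'\to0,\qquad \epsilon=o(\tau'),\qquad d\log n=o(\kappa'),\qquad \tau'/\lambda\asymp1/\kappa'\to0.$$

These are the rate conditions used in Steps 1 and 2 of the proof of Theorem 2. Applying those steps to $\beta L$ gives $\mathcal F(\beta)=(1+o(1))\beta^{1/3}\kappa$ on $\Omega_n$.

The concave functions $y\mapsto(\log n)^{1/3}\mathcal F(y/\log n)/\kappa$ thus converge pointwise to $y^{1/3}$. Their derivatives at $y=1$ therefore converge to $1/3$. The claim follows because $\mathcal F'(1/\log n)=\mathrm{WBIC}+\log p_{0n}$. ∎

### A.2 Proofs of Technical Lemmas

We use the following consequence of the Eckart–Young theorem. Suppose that $D$ is diagonal and $X-D$ has rank at most $3q$. Let $D'$ be $D$ with its $3q$ largest entries in absolute value replaced by zero. Then $D-D'$ is a best approximation to $D$ of rank at most $3q$, so

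$$\|D'\|_F\le\|X\|_F.\tag{A.15}$$

The matrices $\Sigma_{0s}^{\pm1/2}-I$, $\Sigma_s-\Delta$ and $\Sigma_s^{-1}-\Delta^{-1}$ all have rank at most $q$. Hence (A.15) applies to $X=H_s$ with $D=\Delta-I$. It also applies to $X=K_s:=(I+H_s)^{-1}-I$ with $D=\Delta^{-1}-I$.

**Proof of Lemma 2.** Let $I+Z_s$ be the sample second-moment matrix of study $s$ after multiplying its observations by $\Sigma_{0s}^{-1/2}$. Then

$$L=\sum_s\frac{n_s}{2}\{\operatorname{tr}K_s-\log\det(I+K_s)+\operatorname{tr}(K_sZ_s)\}.$$

By (A.15), $K_s$ is the sum of a diagonal matrix of Frobenius norm at most $\|K_s\|_F$ and a matrix of rank at most $6q$ and Frobenius norm at most $2\|K_s\|_F$. Therefore, for all $\theta$,

$$|\operatorname{tr}(K_sZ_s)|\le\xi\|K_s\|_F,\qquad \xi=\max_s\big\{\|\operatorname{diag}Z_s\|_F+2\sqrt{6q}\,\|Z_s\|_2\big\}.$$

We have $\mathbb E\|\operatorname{diag}Z_s\|_F^2=2d/n_s$. The singular values of an $n_s\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt{n_s}$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35). Thus $\xi=O_P(\sqrt{d/n})$, and we take $\Omega_n=\{\xi\le\epsilon\}$.

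Put $g^2=\sum_s(n_s/n)\|K_s\|_F^2$. The eigenvalues of $H_s$ and $K_s$ are exchanged by $y\mapsto-y/(1+y)$. Hence $\min(g,1)\asymp\min(\rho,1)$, and $g=\rho(1+O(\rho))$ for small $\rho$. Taylor expansion of $y-\log(1+y)$ now proves the second assertion.

For all $y>-1$, we have $y-\log(1+y)\ge y^2/\{2(1+|y|)\}$. Therefore

$$L\ge\frac{ng^2}{4(1+Cg)}-\frac{n\epsilon g}{2}.$$

If $g\ge8\epsilon$, the second term is at most half the first for large $n$. If $g<8\epsilon$, then $L\ge-4n\epsilon^2$ and $\rho\le C\epsilon$. These two cases prove the first assertion. ∎

**Proof of Lemma 3.** Consider the box about $\theta^*$ of half-width $n^{-M}$ in each entry of $\Lambda$, of $A$, and of the diagonal of $\log\Delta$. All dimensions and entries are at most polynomial in $n$. For a large fixed $M$, throughout the box,

$$\max_s\|\Sigma_s-\Sigma_s^*\|_F\le1/n,\qquad |\psi(A)-\psi(A^*)|\le1.$$

In particular, $|\rho-\rho_*|\le1/n$. The box has $O(d)$ coordinates, so by (D2) its prior mass is at least $\exp\{-\psi(A^*)-Cd\log n\}$. Restrict the integral to the box and apply the second assertion of Lemma 2. ∎

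**Proof of Lemma 4.** Apply (A.15) to $H_1$. There is a set $J$ of $3q$ coordinates such that the part of $\Delta-I$ outside $J$ has Frobenius norm at most $C\rho$. We construct $N$ so that it avoids these coordinates.

Let the columns of $U$ be an orthonormal basis of $\mathcal V$, and let $\bar U$ be $U$ with the rows in $J$ replaced by zero. By (C4),

$$\|I-U^\top\bar U\|_2\le\|U-\bar U\|_F^2\le3qh\le\tfrac12.$$

Define

$$N=\bar U(U^\top\bar U)^{-1}U^\top P.$$

Then $U^\top(N-P)=0$. Since $P=UU^\top P$, we also have $N-P=O(\sqrt h)$. The rows of $N$ vanish on $J$ and have length at most $2\sqrt h$ elsewhere. Hence $(\Delta-I)N=O(\sqrt h\,\rho)$, which proves (a).

By (a), $N^\top\Lambda_0=0$ and $N^\top\Phi_s=E_s$. It follows that

$$T_\theta+F_s-E_sE_s^\top=N^\top(\Sigma_s-\Sigma_{0s})N+O(\sqrt h\,\rho).\tag{A.16}$$

The columns of $NP_s$ are orthogonal to those of $\Lambda_0$ and $\Phi_s$. Thus

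$$\Sigma_{0s}^{1/2}NP_s=NP_s=P_s+O(\sqrt h).$$

Multiplying (A.16) by $P_s$ on both sides gives the first claim of (b). Since $T_\theta$ and $F_s$ are positive semidefinite,

$$\|P_sT_\theta P_s\|_F\le\|P_s(T_\theta+F_s)P_s\|_F\le\|H_s\|_F+C\sqrt h\,\rho.$$

Together with (A.1), this proves the rest of (b).

Finally, $\|N^\top\Sigma_{0s}N\|_2=\|N^\top N+E_sE_s^\top\|_2\le C(1+\lambda)$. Equation (A.16) and part (b) give $\|F_s-E_sE_s^\top\|_2\le C\lambda\zeta$. All these matrices are supported on $\mathcal W$, and $B\succeq c\lambda P$, so

$$\sum_sF_s\succeq(1-C\zeta)B.$$

For small $\zeta$, the matrix $N^\top\Lambda$ therefore has range $\mathcal W$. Hence $T_\theta$ is positive definite on $\mathcal W$, and $\Lambda^\top NT_\theta^{-1}N^\top\Lambda$ is an orthogonal projection. We conclude that

$$\|A\|_F^2\ge\sum_s\operatorname{tr}(A_s^\top\Lambda^\top NT_\theta^{-1}N^\top\Lambda A_s)=\operatorname{tr}\Big(T_\theta^{-1}\sum_sF_s\Big)\ge(1-C\zeta)\operatorname{tr}(T_\theta^{-1}B).$$

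The last inequality in (c) follows from $B\succeq c\lambda P$. ∎
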